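\documentclass[10pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{When does more primary control help? A sharp phase condition for linearized grids with light damping or an infinite bus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Placement algorithms for primary control treat it as a resource which reduces the vulnerability of a power grid wherever it is added. Perturbation theory supports this view at homogeneous parameters, but real grids are far from homogeneous. Here we determine how much inhomogeneity it tolerates, for the linearized lossless swing equations and the fault-averaged frequency measure of Pagnier and Jacquod. Let $g$ and $h$ be the relative spreads of the inertia-to-damping and fault-weight-to-damping ratios. We prove that, to first order in its gain, a stable local controller $c(s)$ is harmless at every bus of every such grid with an infinite bus if and only if $\re c\ge gh\,|c|/\sqrt{(1-g^2)(1-h^2)}$ at all frequencies. The same condition is sharp for isolated grids in the limit of light damping, with an explicit error bound that does not depend on the number of buses. It reduces to passivity when $gh=0$, and for instantaneous primary control it reads $g^2+h^2\le1$. With uniform inertia and fault weights, in these two settings, a Braess paradox for primary control therefore sets in exactly when damping ratios may differ by more than a factor $3+2\sqrt2$. Below the threshold, we bound how far an optimal placement can depart from the ranking of buses by the slow network modes.
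\end{abstract}

\section{Introduction}

As synchronous machines are retired, inertia and primary control become services that operators must procure and locate~\cite{ulbig}. A common way to decide where they should go is to minimize a quadratic measure of the transient that follows a disturbance~\cite{poolla,pagnier}. Pagnier and Jacquod~\cite{pagnier} averaged such a measure over the location of an abrupt power loss, and expanded the resulting vulnerability $\mathcal V$ about a homogeneous grid. They found that the susceptibility of $\mathcal V$ to primary control is negative at every bus, and largest in magnitude on the slow modes of the network. Their algorithm then makes the grid inhomogeneous on purpose. This leaves two questions: (i) up to what inhomogeneity does the susceptibility keep its sign, and (ii) which controllers with internal dynamics share that property?

Earlier results concern the value of the performance measure, or stability. Closed forms are known when machine parameters are proportional~\cite{paganini}, or when disturbances are proportional to damping~\cite{poolla,wang}. Outside these cases there are two-sided bounds~\cite{poolla,wang}, which do not control derivatives. Additional damping cannot destabilize a lossless grid~\cite{gholami}, and passivity gives a stability guarantee for dynamic controllers~\cite{kasis}. For a single mode, damping torque analysis likewise asks that the phase of a controller stay within $\pm90^\circ$~\cite{demello}. On the other hand, local damping can amplify individual input-output channels~\cite{xiao}, much as a new line can degrade synchrony in the Braess paradox~\cite{witthaut}. To our knowledge, no criterion is known that excludes such an effect for the global vulnerability of an inhomogeneous grid.

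We answer both questions without expanding in the inhomogeneity. Following an idea from circuit theory that goes back to Nyquist~\cite{nyquist}, we regard each damping term as a port through which energy leaves a lossless network. The scattering matrix of these ports is unitary. This confines the susceptibility, frequency by frequency, to a disc whose center is a product of two means and whose radius is a product of two standard deviations.

Theorems~\ref{thm:lower}--\ref{thm:iff} are the main results. They show that inhomogeneity narrows the admissible phase range from $\pm90^\circ$ to $\pm\arccos\kappa$, with $\kappa$ given in \eqref{eq:kappa}, and that no nonzero controller is admissible once $\kappa>1$. These statements concern the first-order effect of the added controller. They are exact at any damping for grids with an infinite bus. For the isolated grids of~\cite{pagnier} they hold up to an explicit error, which vanishes when the damping is small compared with the slowest oscillation frequency. Some such restriction is necessary, see Remark~\ref{rmk:heavy}.

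Section~\ref{sec:model} defines the model and the benefit of a controller. Section~\ref{sec:scatt} derives the scattering representation, and Section~\ref{sec:main} the phase condition. Section~\ref{sec:appl} applies it to primary control and its placement, and Section~\ref{sec:concl} concludes. The two longer proofs are in the Appendix.

\section{Dynamics and vulnerability}\label{sec:model}

\subsection{Swing equations and performance measure}

We consider $N$ buses with the linearized lossless dynamics
\begin{equation}\label{eq:swing}
\bm M\dot{\bm\omega}+\bm D\bm\omega=\bm{\delta P}-\bm L\,\bm{\delta\theta},\qquad \bm\omega=\bm{\delta\dot\theta},
\end{equation}
where $\bm M=\diag(m_j)$ and $\bm D=\diag(d_j)$ are positive, with traces $m_\Sigma$ and $d_\Sigma$. The damping ratios are $\gamma_j=d_j/m_j$. We treat two types of grids.
\begin{itemize}
\item In an \emph{isolated} grid, $N\ge2$ and $\bm L$ is the Laplacian of a connected graph with positive weights. We set $\bm p=\bm M\bm 1/m_\Sigma$, where $\bm 1=(1,\dots,1)^\top$.
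\item In a \emph{grounded} grid, some buses are also tied to an infinite bus. This adds a nonzero, nonnegative diagonal matrix to $\bm L$. We set $\bm p=0$.
\end{itemize}
In both cases $\bm p^\top\bm\omega$ is the system frequency. For a unit step of power at bus $b$, starting from rest, the performance measure and the vulnerability of~\cite{pagnier} are
\begin{equation}
\mathcal M_b=\int_0^\infty\bm\omega^\top\bm Q\bm\omega\,\dd t,\qquad \mathcal V=\sum_b\eta_b\mathcal M_b ,
\end{equation}
with $\bm Q=\bm M-m_\Sigma\bm p\bm p^\top\succeq0$. The weights $\eta_b>0$ include the squared fault sizes, and $\bm H=\diag(\eta_b)$.

Let $\lambda_1\le\lambda_2\le\dots$ and $\bm u_\alpha$ be the eigenvalues and orthonormal eigenvectors of $\bm M^{-1/2}\bm L\bm M^{-1/2}$. With $\bm e_k$ the unit vector of bus $k$ and $\bm f_k=\bm e_k-\bm p$, the weight of that bus on the slow modes is
\begin{equation}\label{eq:R}
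R_k=\bm f_k^\top\bm L^\dagger\bm f_k=\frac1{m_k}\sum_{\lambda_\alpha>0}\frac{u_{\alpha k}^2}{\lambda_\alpha}>0 .
\end{equation}
It does not depend on $\bm D$. We measure the damping of an isolated grid by
\begin{equation}\label{eq:eps}
\varepsilon=\Big(\frac{2\gamma_{\max}^2}{\lambda_2+2\gamma_{\max}^2}\Big)^{1/2}<1,
\end{equation}
and we set $\varepsilon=0$ for every grounded grid.

\begin{assumption}[Spread $(g,h)$]\label{ass}
The numbers $g,h$ lie in $[0,1)$, and there are constants $x_0,y_0>0$ such that, for all $j$,
\[
\frac{m_j}{d_j}=x_0x_j,\quad \frac{\eta_j}{d_j}=y_0y_j,\quad |x_j-1|\le g,\quad |y_j-1|\le h .
\]
We write $\bm X=\diag(x_j)$ and $\bm Y=\diag(y_j)$.
\end{assumption}

Every grid satisfies this for some $(g,h)$, and we assume it throughout. The first condition is equivalent to $\gamma_j=\gamma(1+ga_j)$ with $|a_j|\le1$ and $1/\gamma=x_0(1-g^2)$. Thus $g$ is the expansion parameter of~\cite{pagnier}. When $\eta_j\propto m_j$, in particular for uniform inertia and fault weights, one can take $h=g$.

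\subsection{Benefit of a controller}

A \emph{controller} is a function $c(s)$ that is analytic for $\re s>0$, bounded and continuous for $\re s\ge0$, and satisfies $c(\bar s)=\overline{c(s)}$. When connected to bus $k$ with gain $\xi$, it injects the power $-\xi c(s)\omega_k(s)$. The weights $\bm Q$ and $\bm H$ are kept fixed. We define its \emph{benefit} as the normalized susceptibility
\begin{equation}
\beta_k(c)=-\frac{2}{x_0y_0R_k}\,\frac{\partial\mathcal V}{\partial\xi}\Big|_{\xi=0}.
\end{equation}
Instantaneous primary control is $c=1$, for which $\partial/\partial\xi=\partial/\partial d_k$. In this notation, \cite[Remark~5]{pagnier} states that $\beta_k(1)=1$ in a homogeneous grid.

Let $\bm G(s)=(s^2\bm M+s\bm D+\bm L)^{-1}$. Integrals over $\nu$ run over $\mathbb R$, with $s=\ii\nu$. A bar denotes complex conjugation and a star the adjoint. Since $\bm G$ is symmetric, $\bm G^*=\bar{\bm G}$.

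\begin{proposition}\label{prop:deriv}
The vulnerability is finite and differentiable for small $\xi$, and
\begin{equation}\label{eq:deriv}
\frac{\partial\mathcal V}{\partial\xi}\Big|_{\xi=0}=-\frac1\pi\int s\,c\;\bm e_k^\top\bm G\bm H\bar{\bm G}\bm Q\bm G\bm e_k\,\dd\nu .
\end{equation}
\end{proposition}
\begin{IEEEproof}
For $\re s\ge0$, $s\ne0$, the Hermitian part of $\bm G^{-1}/s$ is at least $\bm D$, so $s\bm G$ is bounded. The only possible pole of $\bm G$ in this closed half-plane is thus a simple pole at $0$. Its residue is symmetric and annihilated by $\bm L$. It therefore vanishes for grounded grids, and is a multiple of $\bm 1\bm 1^\top$ for isolated ones, where $\bm Q\bm 1=0$. Hence $\bm Q^{1/2}\bm G\in\mathcal H_2$.

The step at $b$ gives $\bm\omega(s)=\bm G\bm e_b$, so by Plancherel's theorem $\mathcal V=(2\pi)^{-1}\int\operatorname{tr}(\bm Q\bm G\bm H\bar{\bm G})\,\dd\nu$. The controller multiplies $\bm G$ on the right by $(\bm I+\xi sc\,\bm e_k\bm e_k^\top\bm G)^{-1}$, whose Neumann series converges in $\mathcal H_\infty$ for small $\xi$. The linear term gives the real part of \eqref{eq:deriv}, and the integral is real by the symmetry $\nu\to-\nu$.
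\end{IEEEproof}

\section{Scattering representation}\label{sec:scatt}

\subsection{Unitarity and sum rules}

For a real vector $\bm f$ we define the outgoing amplitude and the scattering matrix,
\begin{equation}
\bm a_{\bm f}=\bm D^{1/2}\bm G\bm f,\qquad \bm S=\bm I+2\ii\nu\,\bm D^{1/2}\bar{\bm G}\bm D^{1/2}.
\end{equation}
We call $\bm f$ \emph{balanced} if it lies in the range of $\bm L$, as $\bm f_k$ does. In that case $\bm a_{\bm f}$ is analytic for $\re s\ge0$ and decays as $s^{-2}$. We write $|\cdot|$ for the Euclidean norm and $\|\bm a\|^2=\pi^{-1}\int|\bm a|^2\dd\nu$. The next proposition collects the classical unitarity and dispersion relations in the form we need.

\begin{proposition}\label{prop:sum}
For $\nu\neq0$, $\bm S$ is unitary and $\bm S\bm a_{\bm f}=\bar{\bm a}_{\bm f}$. For balanced $\bm f$ and $\sigma>0$,
\begin{equation}\label{eq:stieltjes}
\frac1\pi\int\frac{\nu^2}{\nu^2+\sigma^2}|\bm a_{\bm f}|^2\dd\nu=\bm f^\top\bm G(\sigma)\bm f .
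\end{equation}
In particular,
\begin{equation}\label{eq:sum}
\|\bm a_{\bm f}\|^2=\bm f^\top\bm L^\dagger\bm f,\qquad \|\nu\bm a_{\bm f}\|^2=\bm f^\top\bm M^{-1}\bm f .
\end{equation}
\end{proposition}
\begin{IEEEproof}
From $\bm G^{-1}-\bar{\bm G}^{-1}=2\ii\nu\bm D$ we get $\bm S=\bm D^{1/2}\bar{\bm G}\bm G^{-1}\bm D^{-1/2}$. Hence $\bm S\bm a_{\bm f}=\bar{\bm a}_{\bm f}$ and $\bm S\bar{\bm S}=\bm I$. Being symmetric, $\bm S$ is unitary.

The same relation gives $\bar{\bm G}-\bm G=2\ii\nu\bar{\bm G}\bm D\bm G$. With $\varphi=\bm f^\top\bm G\bm f$, this means $\nu^2|\bm a_{\bm f}|^2=\re[s\varphi(s)]$. The left side of \eqref{eq:stieltjes} is therefore $\pi^{-1}\int s\varphi(s)(\sigma^2-s^2)^{-1}\dd\nu$. Closing the contour to the right gives $\varphi(\sigma)$. For \eqref{eq:sum}, let $\sigma\to0$, or multiply by $\sigma^2$ and let $\sigma\to\infty$.
\end{IEEEproof}

From now on $\bm a=\bm a_{\bm f_k}$. By \eqref{eq:sum},
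\begin{equation}\label{eq:mu}
\dd\mu_k=\frac{|\bm a|^2\dd\nu}{\pi R_k}\quad\text{obeys}\quad\int\dd\mu_k=1,\quad\int\nu^2\dd\mu_k\le\frac1{m_kR_k}.
\end{equation}

\subsection{Benefit at finite inhomogeneity}

Define
\begin{equation}\label{eq:Phi}
\Phi(\nu)=\bm a^\top\bm Y\bm S\bm X\bm a\,/\,|\bm a|^2 .
\end{equation}

\begin{proposition}\label{prop:rep}
For every grid, bus and controller,
\begin{equation}\label{eq:rep}
\Big|\beta_k(c)-\int\re[c\,\Phi]\,\dd\mu_k\Big|\le C\varepsilon\|c\|_\infty ,
\end{equation}
where $C=(10g+4h)(1+h)(1+g)^3/(1-g)^2$.
\end{proposition}
\begin{IEEEproof}
For a grounded grid, $\bm f_k=\bm e_k$, $\bm Q=x_0\bm D\bm X$ and $\bm H=y_0\bm D\bm Y$. Equation \eqref{eq:deriv} becomes
\[
\beta_k(c)=\frac1{\pi R_k}\int c\;\bm a^\top\bm Y(\bm S-\bm I)\bm X\bm a\,\dd\nu .
\]
The function $c\,\bm a^\top\bm Y\bm X\bm a$ is analytic in the right half-plane and decays as $s^{-4}$, so its integral vanishes. This gives \eqref{eq:rep} with no error. Isolated grids are treated in Appendix~\ref{app:iso}.
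\end{IEEEproof}

\begin{proposition}\label{prop:disc}
Fix $\nu\ne0$. Let $\langle x\rangle,\langle y\rangle$ and $\sigma_x,\sigma_y$ be the means and standard deviations of $x_j$ and $y_j$ under the probabilities $|a_j|^2/|\bm a|^2$. Then
\begin{equation}\label{eq:disc}
\big|\Phi-\langle x\rangle\langle y\rangle\big|\le\sigma_x\sigma_y .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Write $\bm X\bm a=\langle x\rangle\bm a+\bm a'$ and $\bm Y\bar{\bm a}=\langle y\rangle\bar{\bm a}+\bm a''$. Then $\bm a'\perp\bm a$, $\bm a''\perp\bar{\bm a}$, $|\bm a'|=\sigma_x|\bm a|$ and $|\bm a''|=\sigma_y|\bm a|$. The unitary $\bm S$ maps $\bm a$ to $\bar{\bm a}$, so $\bm S\bm a'\perp\bar{\bm a}$. The cross terms vanish, and
\[
(\bm Y\bar{\bm a})^*\bm S\bm X\bm a=\langle x\rangle\langle y\rangle|\bm a|^2+(\bm a'')^*\bm S\bm a' .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:disc}.
\end{IEEEproof}

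\begin{remark}
If either ratio in Assumption~\ref{ass} is uniform, $\Phi$ is positive and only $\re c$ enters the integral in \eqref{eq:rep}, as in damping torque analysis. Both inhomogeneities are needed to rotate $\Phi$.
\end{remark}

\section{The sharp phase condition}\label{sec:main}

For $z\in\mathbb C$ let
\begin{multline}\label{eq:F}
F(z)=\min_{\phi,\phi'\in[0,\pi]}\big\{(1+g\cos\phi)(1+h\cos\phi')\re z\\
-gh\sin\phi\,\sin\phi'\,|z|\big\}.
\end{multline}
The maximum of $g\sin\phi/(1+g\cos\phi)$ is $g/\sqrt{1-g^2}$, attained at $\cos\phi=-g$. Therefore
\begin{equation}\label{eq:kappa}
\begin{gathered}
F(z)\ge0\iff\re z\ge\kappa|z|,\\
\kappa=\frac{gh}{\sqrt{(1-g^2)(1-h^2)}} .
\end{gathered}
\end{equation}
The first theorem bounds the benefit by $F$, and the second shows that $F$ cannot be improved.

\begin{theorem}\label{thm:lower}
For every grid with spread $(g,h)$, every bus $k$ and every controller $c$,
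\begin{equation}
\beta_k(c)\ge\int F\big(c(\ii\nu)\big)\,\dd\mu_k-C\varepsilon\|c\|_\infty .
\end{equation}
\end{theorem}
\begin{IEEEproof}
In Proposition~\ref{prop:disc} write $\langle x\rangle=1+g\cos\phi$. Since $\langle(x-1)^2\rangle\le g^2$, we have $\sigma_x\le g\sin\phi$, which is the Bhatia--Davis inequality~\cite{bhatia}. Likewise $\langle y\rangle=1+h\cos\phi'$ and $\sigma_y\le h\sin\phi'$. Thus $\re[c\,\Phi]\ge F(c)$ by \eqref{eq:disc}, and Proposition~\ref{prop:rep} concludes.
\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
Fix $g,h\in[0,1)$, a controller $c$, a frequency $\nu_0>0$ and one of the two types of grids. There is a sequence of grids of that type, with $\bm M=\bm I$ and spread $(g,h)$, each with a bus $k$, along which
\[
\varepsilon\to0,\qquad R_k\to\nu_0^{-2},\qquad\beta_k(c)\to F\big(c(\ii\nu_0)\big).
\]
If $g=h$, there is also a sequence with $\bm M=\bm H=\bm I$ and $\gamma_j=\gamma(1\pm g)$, each sign on half of the buses, along which the first two limits hold and
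\begin{equation}\label{eq:unif}
\beta_k(c)\to(1-g^2)^2\big[\re c(\ii\nu_0)-\kappa|c(\ii\nu_0)|\big].
\end{equation}
\end{theorem}
The construction is given in Appendix~\ref{app:sharp}.

\begin{theorem}[Phase condition]\label{thm:iff}
For $g,h\in[0,1)$ and a controller $c$, the following are equivalent.
\begin{enumerate}
\item $\re c(\ii\nu)\ge\kappa|c(\ii\nu)|$ for all real $\nu$.
\item $\beta_k(c)\ge0$ at every bus of every grounded grid with spread $(g,h)$.
\item $\liminf\beta_k(c)\ge0$ along every sequence of isolated grids with spread $(g,h)$ and $\varepsilon\to0$, for every choice of buses.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:lower} and \eqref{eq:kappa} show that 1) implies 2) and 3). If 1) fails, then by continuity and symmetry it fails at some $\nu_0>0$. There $F(c(\ii\nu_0))<0$, and Theorem~\ref{thm:sharp} contradicts both 2) and 3).
\end{IEEEproof}

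\begin{remark}
The extremal grids are large complete graphs with nearly equal line weights. They show that no weaker condition can be based on $(g,h)$ alone. A particular grid may tolerate much more.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Primary control and its placement}

For $z=1$, the braces in \eqref{eq:F} equal $\re[w(1+he^{\ii\phi'})]$ with $w=1+ge^{\ii\phi}$. Their minimum over $\phi'$ is
\[
\re w-h|w|=\tfrac12\big[(|w|-h)^2+1-g^2-h^2\big].
\]
Since $|w|$ ranges over $[1-g,1+g]$,
\begin{equation}\label{eq:F1}
F(1)=\begin{cases}(1-g)(1-h),&g+h\le1,\\ \tfrac12(1-g^2-h^2),&g+h\ge1.\end{cases}
\end{equation}
Similarly $F(-1)=-(1+g)(1+h)$. Theorem~\ref{thm:lower} with $c=\pm1$ gives
\begin{equation}\label{eq:two}
F(1)-C\varepsilon\le\beta_k(1)\le(1+g)(1+h)+C\varepsilon .
\end{equation}
The constant \eqref{eq:F1} also appears in Strang's bound on the symmetrized product of two positive matrices~\cite{strang}, which suggested the following threshold.

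\begin{corollary}[Onset of the paradox]\label{cor:braess}
Consider grids with spread $(g,h)$.
\begin{enumerate}
\item If $g^2+h^2\le1$, then $\partial\mathcal V/\partial d_k\le0$ at every bus of every grounded grid.
\item If $g^2+h^2<1$, then $\partial\mathcal V/\partial d_k<0$ at every bus of every isolated grid with $C\varepsilon<F(1)$. For $g,h\le1/25$ this covers all isolated grids.
\item If $g^2+h^2>1$, there are grids of both types, with arbitrarily small $\varepsilon$, in which $\partial\mathcal V/\partial d_k>0$ at some bus. For $g=h$ they can be chosen with uniform inertia and fault weights.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Use \eqref{eq:F1}, \eqref{eq:two} and Theorem~\ref{thm:sharp}, noting that $\kappa>1$ if and only if $g^2+h^2>1$. For $g,h\le1/25$ one has $C<0.72$ and $F(1)>0.92$.
\end{IEEEproof}

With uniform inertia and fault weights, the threshold is $g=1/\sqrt2$, that is,
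\begin{equation}
\gamma_{\max}/\gamma_{\min}=3+2\sqrt2\approx5.83 .
\end{equation}
It lies inside the range $g<1$ considered in~\cite{pagnier}. Below it, the sorting rule of \cite[Theorem~2]{pagnier} for the averaged vulnerability survives in the following form.

\begin{corollary}[Placement]\label{cor:place}
Minimize $\mathcal V$ over $d_j\in[d_j^-,d_j^+]$ at fixed $d_\Sigma$. Suppose that all feasible grids have spread $(g,h)$ and satisfy $C\varepsilon\le\Delta<F(1)$. If
\[
\frac{R_k}{R_j}>\frac{(1+g)(1+h)+\Delta}{F(1)-\Delta},
\]
then every local minimizer has $d_k=d_k^+$ or $d_j=d_j^-$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:two}, $R_k\beta_k(1)>R_j\beta_j(1)$ at every feasible point. Moving damping from $j$ to $k$ thus lowers $\mathcal V$ whenever the bounds allow it.
\end{IEEEproof}

\begin{remark}\label{rmk:heavy}
Light damping cannot be dropped for isolated grids. Take two buses joined by a line of weight $B\to0$, with $\eta_j=m_j$. On the time scale $1/B$ the inertial term in \eqref{eq:swing} is negligible, and integrating the remaining first-order equation gives
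\[
B\mathcal V\to\frac{m_1m_2}{2m_\Sigma}\,\frac{m_1d_2/d_1+m_2d_1/d_2}{d_1+d_2}.
\]
This increases with $d_2$ when $\gamma_2/\gamma_1>2+d_1/d_2$. Taking $m_1\ll m_2$, that can be arranged for any $g=h>1/3$. For isolated grids with unrestricted damping, the threshold along $g=h$ thus lies between $1/25$ and $1/3$. We have not determined it.
\end{remark}

\subsection{Controllers with dynamics}

For $gh=0$, the condition of Theorem~\ref{thm:iff} is passivity. For $g=h=1/2$, where damping ratios differ by up to a factor three, it allows phases within $\pm70.5^\circ$. For a factor five it allows $\pm36.9^\circ$. A lead-lag controller $(1+T_1s)/(1+T_2s)$ with $T_1,T_2>0$, such as the dynamic droop of~\cite{mallada}, satisfies it if and only if $2\sqrt{T_1T_2}\ge\kappa(T_1+T_2)$.

Filtered synthetic inertia $s/(1+Ts)$ and lagged primary control $1/(1+Ts)$ are passive, but their phases approach $\pm90^\circ$. Each is therefore harmful in some grid as soon as $gh>0$. For the lag, \eqref{eq:mu} identifies buses where this does not happen.

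\begin{corollary}[Lagged primary control]\label{cor:lag}
Let $c=1/(1+Ts)$ with $T>0$, and set $A=(1-g)(1-h)$ and $\kappa_k=[1+T^2/(m_kR_k)]^{-1/2}$. If $A\kappa_k\ge gh$, then
\[
\beta_k(c)\ge\kappa_k(A\kappa_k-gh)-C\varepsilon .
\]
\end{corollary}
\begin{IEEEproof}
Here $\re c=|c|^2$, so $F(c)\ge A|c|^2-gh|c|$. Let $t^2=\int|c|^2\dd\mu_k$. The Cauchy--Schwarz inequality gives $\int F(c)\,\dd\mu_k\ge t(At-gh)$, which increases with $t$ for $t\ge\kappa_k$. Since $|c|^2$ is convex and decreasing in $\nu^2$, Jensen's inequality and \eqref{eq:mu} give $t\ge\kappa_k$. Now apply Theorem~\ref{thm:lower}.
\end{IEEEproof}

\begin{remark}
In grounded grids, $\kappa_k\ge gh/A$ is thus sufficient for $\beta_k(c)\ge0$. If $\kappa\le1$, Theorem~\ref{thm:sharp} shows that $gh/A$ cannot be replaced by a number below $\kappa$, and the ratio of the two tends to one as $g,h\to0$. By \eqref{eq:R}, the guaranteed lag is proportional to $(\sum_\alpha u_{\alpha k}^2/\lambda_\alpha)^{1/2}$. It is largest on the slow modes, which gives a second reason for the placement recommended in~\cite{pagnier}.
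\end{remark}

\section{Conclusion}\label{sec:concl}

We have characterized the local controllers that, at small gain, never increase the vulnerability of a linearized lossless grid with a given spread of parameters. The answer is a sector in the complex plane. It is exact with an infinite bus, and asymptotically exact for lightly damped isolated grids. The sector is the passive half-plane at homogeneity and shrinks to instantaneous primary control on the circle $g^2+h^2=1$. Beyond that circle, every nonzero controller is harmful in some grid. Our constant $C$ for isolated grids is conservative. Reducing it, and finding the threshold at heavy damping, remain open.

\appendices

\section{Isolated grids}\label{app:iso}

\begin{IEEEproof}[End of the proof of Proposition~\ref{prop:rep}]
We separate the collective motion and bound what it leaves behind. Set
\begin{gather*}
\bm q=\bm D\bm 1/d_\Sigma,\quad \gamma_*=d_\Sigma/m_\Sigma,\quad \vartheta(s)=\gamma_*/(s+\gamma_*),\\
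\bm v=\bm p-\bm q,\quad y_*=\bm 1^\top\bm Y\bm q,\quad \bm w=(\bm Y-y_*)\bm q,
\end{gather*}
and $\varrho=(1+g)/(1-g)$. The vectors $\bm v$ and $\bm w$ are balanced. Since $q_j/p_j=\gamma_j/\gamma_*\in[1/\varrho,\varrho]$,
\begin{equation}\label{eq:vw}
|v_j|\le(\varrho-1)\min(p_j,q_j),\qquad |w_j|\le2h\varrho\,p_j .
\end{equation}

\emph{1) Two estimates.} For balanced $\bm f$, \eqref{eq:stieltjes} and \eqref{eq:sum} give $\|\vartheta\bm a_{\bm f}\|^2=\bm f^\top[\bm L^\dagger-\bm G(\gamma_*)]\bm f$. We have $\bm G(\gamma_*)\succeq(\bm L+2\gamma_{\max}^2\bm M)^{-1}$. Expanding $\bm M^{-1/2}\bm f$ in the $\bm u_\alpha$, $\alpha\ge2$, yields
\begin{equation}\label{eq:low}
\|\vartheta\bm a_{\bm f}\|\le\varepsilon\|\bm a_{\bm f}\| .
\end{equation}
Next, $\bm f^\top\bm L^\dagger\bm f=\bm f'^\top\bm L'^{-1}\bm f'$, where primes delete the index $k$. The matrix $\bm L'$ is positive definite with nonpositive off-diagonal entries, so $\bm L'^{-1}$ is entrywise nonnegative. As $\bm f_k'=-\bm p'$, \eqref{eq:vw} implies
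\begin{equation}\label{eq:pos}
\|\bm a_{\bm v}\|\le(\varrho-1)\sqrt{R_k},\qquad\|\bm a_{\bm w}\|\le2h\varrho\sqrt{R_k}.
\end{equation}

\emph{2) An exact formula.} Let $\bm r=\bm p-\vartheta\bm v$. Then $\bm G^{-1}\bm 1=s\,d_\Sigma\,\bm r/\vartheta$, so $\bm G\bm r=\vartheta\bm 1/(s\,d_\Sigma)$ and $\bm Q\bm G\bm r=0$. We have
\begin{align*}
\bm e_k&=\bm f_k+\vartheta\bm v+\bm r,\\
\bm H\bm 1/(y_0d_\Sigma)&=\bm w-y_*(1-\vartheta)\bm v+y_*\bm r .
\end{align*}
Insert both in \eqref{eq:deriv}. With $\tilde{\bm a}=\bm a+\vartheta\bm a_{\bm v}$ and $\tilde{\bm X}=\bm D^{-1/2}\bm Q\bm D^{-1/2}/x_0$, this gives
\begin{align}
R_k\beta_k(c)={}&\frac1\pi\int c\;\tilde{\bm a}^\top\bm Y(\bm S-\bm I)\tilde{\bm X}\tilde{\bm a}\,\dd\nu\nonumber\\
&+\frac2\pi\int c\,\vartheta\,\big[\bm a_{\bm w}-y_*(1-\vartheta)\bm a_{\bm v}\big]^*\tilde{\bm X}\tilde{\bm a}\,\dd\nu .\label{eq:exact}
\end{align}
The term with $-\bm I$ again vanishes by analyticity.

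\emph{3) Errors.} Note that $0\preceq\tilde{\bm X}\preceq\bm X$. By \eqref{eq:low} and \eqref{eq:pos}, $\|\tilde{\bm a}-\bm a\|\le\varepsilon(\varrho-1)\sqrt{R_k}$ and $\|\tilde{\bm a}\|\le\varrho\sqrt{R_k}$. We use the Cauchy--Schwarz inequality and count errors in units of $\varepsilon(1+g)(1+h)\|c\|_\infty R_k$.

Since $|1-\vartheta|\le1$, the second line of \eqref{eq:exact} is at most $2\varrho(2h\varrho+\varrho-1)$. Replacing $\tilde{\bm a}$ by $\bm a$ in the first line costs at most $(\varrho-1)(\varrho+1)$. Finally, $\bm r^\top\bm G\bm f_k=0$ gives
\[
(\bm X-\tilde{\bm X})\bm a=\vartheta\,(\bm v^\top\bm D^{-1/2}\bm a)\,\bm X\bm D^{1/2}\bm 1 .
\]
Here $|\bm X\bm D^{1/2}\bm 1|\le(1+g)\sqrt{d_\Sigma}$, and $|\bm D^{-1/2}\bm v|\le(\varrho-1)/\sqrt{d_\Sigma}$ by \eqref{eq:vw}. By \eqref{eq:low}, replacing $\tilde{\bm X}$ by $\bm X$ costs at most $\varrho-1$.

The total is $(\varrho-1)(3\varrho+2)+4h\varrho^2$. As $\varrho-1\le2g\varrho$, it is at most $(10g+4h)\varrho^2$, which proves \eqref{eq:rep}.
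\end{IEEEproof}

\section{Extremal grids}\label{app:sharp}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
We first build a junction of infinite chains that saturates \eqref{eq:disc}. We then encode it in the line weights of a finite grid.

\emph{1) Parameters.} Let $\phi,\phi'$ attain the minimum in $F(c(\ii\nu_0))$. Take $J=4$ labels $l$, carrying the four pairs $(x_l,y_l)=(1\pm g,1\pm h)$. Choose a real unit vector $\bm o\in\mathbb R^J$ such that, under the probabilities $o_l^2$, the means are $\langle x\rangle=1+g\cos\phi$ and $\langle y\rangle=1+h\cos\phi'$. Independent signs achieve this. Then $\sigma_x=g\sin\phi$ and $\sigma_y=h\sin\phi'$. For \eqref{eq:unif}, take instead $J=2$, $x_l=y_l=1\pm g$ and $\cos\phi=\cos\phi'=-g$.

Let $\hat{\bm X}=\diag(x_l)$ and $\hat{\bm Y}=\diag(y_l)$. The components of $\hat{\bm X}\bm o$ and $\hat{\bm Y}\bm o$ in $\bm o^\perp$ have lengths $\sigma_x$ and $\sigma_y$. Let $\bm O$ be a reflection of $\bm o^\perp$, or its identity, that aligns the first with the second, and set $\bm O\bm o=0$. For $|\zeta|=1$, $\zeta\ne\pm1$, the matrix $\bm S_0=\bm o\bm o^\top+\zeta\bm O$ satisfies
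\begin{equation}\label{eq:Phi0}
\Phi_0\equiv\bm o^\top\hat{\bm Y}\bm S_0\hat{\bm X}\bm o=\langle x\rangle\langle y\rangle+\zeta\sigma_x\sigma_y .
\end{equation}
It has a real orthonormal eigenbasis and eigenvalues in $\{1,\pm\zeta\}$. Hence $\bm S_0=(\bm I+\ii\bm V)(\bm I-\ii\bm V)^{-1}$ for a real symmetric $\bm V$ with $\bm V\bm o=0$. Let $\bm W=(\bm I+\bm V^2)^{1/2}$.

\emph{2) The junction.} For $\delta>0$, define a bounded real symmetric operator on square-summable sequences $\bm\psi_0,\bm\psi_1,\ldots\in\mathbb C^J$ by
\begin{align*}
(\bm K\bm\psi)_0&=-\bm V\bm\psi_0-\delta^{-1/2}\bm W\bm\psi_1,\\
(\bm K\bm\psi)_1&=-\delta^{-1/2}\bm W\bm\psi_0-\delta^{-1}(\bm V\bm\psi_1+\bm\psi_2),\\
(\bm K\bm\psi)_n&=-\delta^{-1}(\bm\psi_{n-1}+\bm\psi_{n+1}),\qquad n\ge2 .
\end{align*}
Each layer $n$ holds $J$ buses. For $n\ge1$ they are the coordinate vectors. For $n=0$ they form a real orthonormal basis whose first vector is $\bm o$, and this vector is bus $k$. The $l$th bus of every layer carries $(x_l,y_l)$, which defines $\bm X$ and $\bm Y$. For real $E$, set $\bm\Gamma=\delta\bm X^{-1}$ and
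\begin{equation}\label{eq:dens}
\begin{gathered}
\bm{\mathcal G}=(\bm K-E+\ii\bm\Gamma)^{-1},\\
\bm\psi=\bm{\mathcal G}\bm e_k,\qquad\bm\chi=2\ii\bar{\bm{\mathcal G}}\bm\Gamma\bm X\bm\psi,\\
\rho=\bm\psi^*\bm\Gamma\bm\psi/\pi,\qquad\Psi=\bm\psi^\top\bm\Gamma\bm Y(\bm X\bm\psi+\bm\chi)/\pi .
\end{gathered}
\end{equation}
We claim that, as $\delta\to0$ and locally uniformly in $E$,
\begin{equation}\label{eq:claim}
\rho\to\frac1{\pi(1+E^2)},\qquad\Psi\to\frac{\Phi_0}{\pi(1+E^2)} .
\end{equation}

Let $\Gamma_l=\delta/x_l$, let $z_l$ be the root of $z+1/z=\delta(\ii\Gamma_l-E)$ with $|z_l|<1$, and let $\bm Z=\diag(z_l)$. Taking imaginary parts shows that $\im z_l<0$, so $z_l\to-\ii$, and that
\begin{equation}\label{eq:flux}
\delta\,\Gamma_l\sum_{n\ge1}|z_l|^{2n}=-\im z_l\to1 .
\end{equation}
The equations in layers $n\ge2$ and square summability force, for $n\ge1$,
\[
\bm\psi_n=\delta^{1/2}\bm Z^n\bm t,\qquad\bm\chi_n=\delta^{1/2}\big(\bar{\bm Z}^n\bm t'-\bm Z^n\hat{\bm X}\bm t\big),
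\]
with $\bm t,\bm t'\in\mathbb C^J$. Layers $1$ and $0$ give a finite linear system for $(\bm\psi_0,\bm t,\bm\chi_0,\bm t')$. Its coefficients converge to those of
\begin{align*}
(\bm I+\ii\bm V)\bm t&=\bm W\bm\psi_0,\\
-(\bm V+E)\bm\psi_0+\ii\bm W\bm t&=\bm o,\\
(\bm I-\ii\bm V)\bm t'-(\bm I+\ii\bm V)\hat{\bm X}\bm t&=\bm W\bm\chi_0,\\
(\bm V+E)\bm\chi_0+\ii\bm W(\bm t'+\hat{\bm X}\bm t)&=0 .
\end{align*}
We use $\bm W^2=(\bm I+\ii\bm V)(\bm I-\ii\bm V)$. The first pair reduces to $(\ii-E)\bm\psi_0=\bm o$, and the second to $(E+\ii)\bm W\bm\chi_0=-2\ii(\bm I+\ii\bm V)\hat{\bm X}\bm t$. The limiting system is thus nonsingular for real $E$, and the solutions converge to its solution, for which
\[
\bm t=\frac{\bm o}{\ii-E},\qquad\bm t'=\frac{E-\ii}{E+\ii}\,\bm S_0\hat{\bm X}\bm t .
\]
Layer $0$ contributes $\mathcal O(\delta)$ to $\rho$ and $\Psi$. By \eqref{eq:flux}, $\pi\rho\to|\bm t|^2$ and $\pi\Psi\to\bm t^\top\hat{\bm Y}\bm t'$. This proves \eqref{eq:claim}.

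\emph{3) Truncation.} Fix $\delta$ and keep finitely many layers, with $N$ buses in total. Let $\bm\Pi$ be the orthogonal projection onto vectors that are supported on these buses and sum to zero. Then $\bm\Pi\to\bm I$ strongly as $N\to\infty$. Let $\bm{\mathcal G}_N$ be the inverse of $\bm\Pi\bm{\mathcal G}^{-1}\bm\Pi$ on the range of $\bm\Pi$, extended by zero. Since $\bm\Gamma\succeq\delta/2$, its norm is at most $2/\delta$. The identity
\[
\bm{\mathcal G}_N=\bm\Pi\bm{\mathcal G}+\bm{\mathcal G}_N\bm{\mathcal G}^{-1}(\bm I-\bm\Pi)\bm{\mathcal G}
\]
shows that $\bm{\mathcal G}_N\to\bm{\mathcal G}$ strongly, locally uniformly in $E$, and likewise for the conjugates. Hence the functions $\rho_N,\Psi_N$ obtained from \eqref{eq:dens} with $\bm{\mathcal G}_N$ converge locally uniformly to $\rho,\Psi$.

\emph{4) The grid.} On these $N$ buses, $\bm\Pi=\bm I-\bm 1\bm 1^\top/N$. For $\tau>0$ set
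\[
\bm M=\bm I,\quad\bm D=\tau\bm\Gamma/\nu_0,\quad\bm L=\nu_0^2\bm\Pi+\tau\bm\Pi\bm K\bm\Pi,
\]
and $\bm H=\bm X^{-1}\bm Y$. For a grounded grid, add $\nu_0^2(\bm I-\bm\Pi)/2$ to $\bm L$. For small $\tau$, all off-diagonal entries of $\bm L$ are negative. Its row sums are zero in the first case and positive in the second. We thus have a grid of the required type, with spread $(g,h)$ and $x_0=y_0=\nu_0/(\tau\delta)$. For $J=2$ it has $\bm H=\bm I$, and $\gamma_j\propto1\mp g$ with each sign on half of the buses.

Let $\tau\to0$. Then $\varepsilon\to0$, and $\nu_0^2R_k$ tends to $1-1/N$ or $1+1/N$ according to the type. At $\nu=(\nu_0^2+\tau E)^{1/2}$, the matrix $\bm G^{-1}$ is a fixed nonzero multiple of $\bm I-\bm\Pi$ plus $\tau(\bm\Pi\bm K\bm\Pi-E+\ii\bm\Gamma\nu/\nu_0)$. A Schur complement gives $\tau\bm G\to\bm{\mathcal G}_N$, locally uniformly in $E$. Since $\bm{\mathcal G}_N\bm f_k=\bm{\mathcal G}_N\bm e_k$ and $\dd\nu=\tau\,\dd E/(2\nu)$,
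\[
2\nu_0^2R_k\frac{\dd\mu_k}{\dd E}\to\rho_N,\qquad2\nu_0^2R_k\,\Phi\,\frac{\dd\mu_k}{\dd E}\to\Psi_N .
\]

\emph{5) Passage to the limit.} Choose in turn $E_0$ large, $\delta$ small, $N$ large and $\tau$ small. The limit of $\rho$ in \eqref{eq:claim} has integral one. The window $|E|\le E_0$ and its mirror image at negative $\nu$ therefore carry all but an arbitrarily small part of the probability measure $\mu_k$. Outside them, $|c\,\Phi|\le4\|c\|_\infty$. By Proposition~\ref{prop:rep} and the continuity of $c$, $\beta_k(c)$ is then arbitrarily close to $\re[c(\ii\nu_0)\Phi_0]$.

Finally, $\zeta$ can be chosen at the outset so that $\zeta c(\ii\nu_0)$ is arbitrarily close to $-|c(\ii\nu_0)|$. By \eqref{eq:Phi0}, a diagonal sequence gives
\[
\beta_k(c)\to\langle x\rangle\langle y\rangle\re c(\ii\nu_0)-\sigma_x\sigma_y|c(\ii\nu_0)| .
\]
This is $F(c(\ii\nu_0))$ for $J=4$, and the limit in \eqref{eq:unif} for $J=2$.
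\end{IEEEproof}

\end{document}
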